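\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
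\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Tight SQ Bounds for Learning Mixtures of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of learning a mixture of $r$ linear classifiers on $\R^n$ with standard Gaussian covariates, when the unit weight vectors and their negatives are at pairwise distance at least $\Delta$. The known Statistical Query (SQ) lower bound, due to Diakonikolas, Kane and Sun, is $n^{\Omega(k)}$ with $k$ about $\log r/(\Delta^{1/10}\log(1/\Delta))$, and it requires $\Delta\ge r^{-1/10}$. The known algorithm has exponent $\log r/\Delta^2$. We show that for all $1/r\le\Delta\le1$, and all $n$ at least polynomial in $(\log r)/\Delta$, the SQ complexity of learning uniform mixtures to error $1/r$ is
\[
n^{\Theta\left(\frac{\log r}{\Delta\log(2/\Delta)}\right)}.
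\]
The upper bound also holds for sample complexity and running time. The lower bound uses spherical designs assembled from orbits of cyclic groups. Its optimality rests on a new Ingham-type inequality for exponential sums with few terms.
\end{abstract}

\section{Introduction}

A mixture of linear classifiers describes labeled data in which each label is produced by one of several unknown halfspaces. It is among the simplest supervised latent variable models~\cite{SIM14,CDV22}, and it already exhibits a large gap between what can be learned from few samples and what can be learned quickly. This paper determines the size of that gap for Statistical Query algorithms.

The model has unit vectors $v_1,\dots,v_r\in\R^n$ and weights $w_1,\dots,w_r\ge w_{\min}>0$ that sum to one. To generate an example $(x,y)$, draw $x\sim\cN(0,I_n)$, independently draw an index $j$ with probability $w_j$, and set $y=\sgn\ip{v_j}{x}$. The mixture is \emph{uniform} if every $w_j$ equals $1/r$. The vectors are \emph{$\Delta$-separated} if $\|v_i\pm v_j\|\ge\Delta$ for all $i\ne j$, or equivalently if $|\ip{v_i}{v_j}|\le1-\Delta^2/2$. One may ask for the distribution of $(x,y)$ up to total variation distance $\eps$ (density estimation), or for the pairs $(w_j,v_j)$ up to error $\eps$ (parameter estimation). A solution to the second problem gives one to the first. If running time is ignored, $\poly(n,r,1/\eps)$ samples suffice for density estimation.

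Chen, De and Vijayaraghavan~\cite{CDV22} gave two algorithms for parameter estimation. Up to factors $\poly(1/\eps,1/w_{\min})$, their costs are $n^{O(\log r/\Delta^2)}$ and $(n/\Delta)^{O(r)}$. Diakonikolas, Kane and Sun~\cite{DKS23} then proved an SQ lower bound of $n^{\poly(1/\Delta)\log r}$ for density estimation of uniform mixtures, when $\Delta\ge r^{-1/10}$ and $\eps\le c\Delta/r$. The exponent that their proof gives is
\[
\Omega\left(\frac{\log r}{\Delta^{\gamma}\log(1/\Delta)}\right),\qquad \gamma\approx\frac1{10}.
\]
They also observed that a regular polygon with about $1/\Delta$ vertices matches $\Omega(1/\Delta)$ moments. We know of no later improvement on either side. The two bounds agree for constant $\Delta$, but not otherwise. At $\Delta=1/\log r$, for example, the exponent could be anywhere between roughly $\log^{1.1}r$ and $\log^3r$.
\begin{center}
\emph{What is the correct exponent of $n$, as a function of both $r$ and $\Delta$?}
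\end{center}
We answer this question up to a universal constant factor. Neither of the previous bounds is tight.

\subsection{Our Results}

\paragraph{Basics on the SQ Model}
In the model of Kearns~\cite{Kea98}, an algorithm sees its input distribution only through approximate expectations.

\begin{definition}[SQ Algorithm]
Let $D$ be a distribution on $\R^n\times\{\pm1\}$. A query of tolerance $\tau$ is a function $f:\R^n\times\{\pm1\}\to[-1,1]$, and any number within $\tau$ of $\E_D[f]$ is a valid answer. An SQ algorithm chooses its queries adaptively, and must succeed with probability at least $2/3$ whatever valid answers it receives. The \emph{SQ complexity} of a problem is the least $Q$ such that $Q$ queries of tolerance $1/Q$ suffice.
\end{definition}

All of our bounds are expressed through the quantity
\[
\kappa(s,\Delta)=\min\left\{s,\ \frac{\log s}{\Delta\log(2/\Delta)}\right\},\qquad s\ge2,\quad 0<\Delta\le1 .
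\]
If $\Delta\ge1/s$, the minimum is the second term. If $\Delta<1/s$, it lies in $[s/2,s]$. In all cases $\kappa(s,\Delta)\ge\log s$.

\begin{theorem}[Main Result: SQ Lower Bound for Uniform Mixtures]\label{thm:lower}
There are universal constants $c,s_0>0$ such that the following holds. Let $0<\Delta\le1$, suppose that $s=\min\{r,1/\eps\}\ge s_0$, put $\kappa=\kappa(s,\Delta)$, and let $n\ge(\kappa\log r)^8$. Consider an SQ algorithm that learns every uniform mixture of $r$ linear classifiers on $\R^n$ with $\Delta$-separated vectors to total variation distance $\eps$. Then it makes a query of tolerance less than $n^{-c\kappa}$, or it makes more than $2^{n^{1/5}}$ queries.
\end{theorem}

Compared with the main theorem of~\cite{DKS23}, the factor $\Delta^{-1/10}$ in the exponent becomes $\Delta^{-1}$, and the restrictions $\Delta\ge r^{-1/10}$ and $\eps\le c\Delta/r$ are removed. (That paper leaves the required size of $n$ implicit.) Our second theorem shows that the new exponent is optimal, including the factor $\log(2/\Delta)$.

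\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $r\ge2$ and $1/r\le\Delta\le1$. There is an SQ algorithm for parameter and density estimation of $\Delta$-separated mixtures of $r$ linear classifiers, to error $\eps$, that makes at most $Q$ queries of tolerance $1/Q$ and runs in time $Q$, where
\[
Q=n^{O(\kappa(r,\Delta))}\poly(1/\eps,1/w_{\min}).
\]
With access to samples instead of queries, its sample complexity and running time have the same form.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $r\ge s_0$, $1/r\le\Delta\le1$, $r^{-O(1)}\le\eps\le1/r$ and $n\ge(\kappa(r,\Delta)\log r)^8$. The SQ complexity of learning $\Delta$-separated uniform mixtures of $r$ linear classifiers to total variation distance $\eps$ is $n^{\Theta(\log r/(\Delta\log(2/\Delta)))}$.
\end{corollary}

The table compares the exponents of $n$, up to constant factors and with $\gamma=1/10$.
\begin{center}
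\begin{tabular}{l|c|c|c}
Separation & Lower bound theorem of~\cite{DKS23} & Upper bound~\cite{CDV22} & This paper\\\hline
$1/\log r$ & $\log^{1.1}r/\log\log r$ & $\log^3r$ & $\log^2r/\log\log r$\\
$r^{-1/10}$ & $r^{1/100}$ & $r^{1/5}\log r$ & $r^{1/10}$\\
$r^{-1/2}$ & outside its range & $r$ & $r^{1/2}$
\end{tabular}
\end{center}

\begin{remark}
The conclusion of Corollary~\ref{cor:tight} persists for $\eps$ as large as $\min\{\Delta,r^{-a}\}$, for any fixed $a\in(0,1]$, because then $\kappa(s,\Delta)\ge a\,\kappa(r,\Delta)$. For $\Delta<1/r$ and $\eps=1/r$, Theorem~\ref{thm:lower} gives $n^{\Omega(r)}$. This matches the second algorithm of~\cite{CDV22} whenever $n\ge1/\Delta$.
\end{remark}

The algorithm in Theorem~\ref{thm:upper} follows~\cite{CDV22}: it estimates a moment tensor and decomposes it. What is new is that a tensor of much lower order suffices. This is the content of the next theorem, our main technical result.

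\begin{theorem}[Independence of Tensor Powers]\label{thm:tensor}
There is a universal constant $C$ such that the following holds. Let $r\ge2$ and $1/r\le\Delta\le1$, and let $v_1,\dots,v_r\in\R^n$ be $\Delta$-separated unit vectors. For every odd $t\ge C\kappa(r,\Delta)$ and every $c\in\R^r$,
\[
\Big\|\sum_{j=1}^r c_jv_j^{\otimes t}\Big\|\ge n^{-t}\|c\|_1 .
\]
\end{theorem}

Our hard instances satisfy $\sum_jv_j^{\otimes t}=0$ for all odd $t$ up to a constant multiple of $\kappa(r,\Delta)$. Hence even plain linear independence cannot be guaranteed at a smaller order.

\subsection{Technical Overview}

\paragraph{The lower bound}
We keep the framework of~\cite{DKS23}, which builds on~\cite{DKS17,DKPZ21}. One finds a separated set of unit vectors whose odd moments vanish up to a high degree $k$, and hides it in a high-dimensional space. In~\cite{DKS23} the set comes from perturbing independent random points. That argument needs polynomially more points than there are moment constraints, and the loss shows up in the power of $\Delta$.

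We use instead an orbit of $\Z_p$ on an $m$-dimensional torus, which is a group code in the sense of Slepian~\cite{Sle68}. Its generator is chosen at random, as in Korobov's method of good lattice points~\cite{Kor59}. An orbit has fewer than $p$ distinct pairwise distances, so a union bound gives separation $\Delta\approx p^{-1/m}$. A second union bound gives $k\approx mp^{1/m}\approx m/\Delta$. To obtain exactly $r$ vectors, we take many slightly tilted copies of one orbit. The copies remain correlated, which keeps the mixture far from random labels however large $r$ is.

\paragraph{The upper bound}
After projecting to $d=O(\log r)$ dimensions, we must show that an exponential sum with $\Delta$-separated frequencies cannot be tiny on a ball of radius $O(\kappa)$. Inequalities of Ingham type give this for radius $O(d/\Delta)$; see~\cite{KL05}, and~\cite{HK15,KMO16} for related bounds. They hold for any number of frequencies. To gain the last factor $\log(2/\Delta)$, we have to use that there are only $e^{O(d)}$ of them, while the unit ball has room for about $\Delta^{-d}$.

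We track the effective dimension of the band-limited functions restricted to our points. First, we show that doubling the bandwidth multiplies this dimension by only $e^{O(m)}$, where $m=d/\log(2/\Delta)$, provided that the regularization is lowered somewhat. This is an approximate analogue of Macaulay's bound on the growth of Hilbert functions~\cite{Mac27}. The proof uses leverage scores of Fourier features, as in~\cite{AKM17}, and the known principle that a random exponential tilt reduces variance; see, e.g.,~\cite{Eld20}.

By pigeonhole, there is then a window of bandwidths of length about $1/\Delta$, located below $O(m/\Delta)$, on which the effective dimension is nearly constant. Second, we show that the sum of the reproducing kernels over such a window concentrates on one of the points. This step adapts the three-term recurrence argument for the concentration of Christoffel--Darboux kernels; see~\cite{BLS10}. Testing the coefficients against the squared modulus of this function gives the inequality.

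\section{Preliminaries}

\paragraph{Notation}
Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, $B^d$ and $\Sp^{d-1}$ for the unit ball and sphere of $\R^d$, and $\cU(S)$ for the uniform probability measure on $S$. For a finite set $X$ of unit vectors, put
\[
g_X(x)=\frac1{|X|}\sum_{v\in X}\sgn\ip vx,\qquad M_t(X)=\frac1{|X|}\sum_{v\in X}v^{\otimes t}.
\]
Let $D_X$ be the uniform mixture with vectors $X$, and let $D_0$ be the distribution in which $x$ is Gaussian and $y$ is an independent uniform sign. Under $D_X$ we have $\E[y\mid x]=g_X(x)$, so $\dtv(D_X,D_0)=\frac12\E|g_X|$. Here and below, functions of $x$ are averaged over the standard Gaussian.

\begin{definition}[Odd Design]
The set $X$ is an \emph{odd $k$-design} if $M_t(X)=0$ for all odd $t\le k$.
\end{definition}

Disjoint unions of odd $k$-designs are odd $k$-designs. For a unit vector $b$, the set $b\otimes X=\{b\otimes v:v\in X\}$ is the image of $X$ under a linear isometry, so it inherits both separation and the design property.

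\paragraph{Hermite Expansion}
Let $h_t$ be the orthonormal Hermite polynomials, and write $\sgn=\sum_{t\text{ odd}}a_th_t$. For unit vectors $u,v$, it is classical that
\begin{equation}\label{eq:arcsin}
\E[\sgn\ip ux\,\sgn\ip vx]=\sum_{t\text{ odd}}a_t^2\ip uv^t=\frac2\pi\arcsin\ip uv .
\end{equation}
Thus $\sum_ta_t^2=1$, and $a_t^2=\frac2{\pi t}\binom{t-1}{(t-1)/2}2^{1-t}\ge\frac2{\pi t^2}$ for odd $t$. For unit vectors $b,b'$, it follows that
\begin{equation}\label{eq:corr}
\E[g_{b\otimes X}\,g_{b'\otimes X}]=\sum_{t\text{ odd}}a_t^2\ip b{b'}^t\|M_t(X)\|^2 .
\end{equation}

\paragraph{Probabilistic Facts}
The first fact follows from Hoeffding's inequality for random sign vectors. The second is the Johnson--Lindenstrauss lemma for a scaled random sign matrix~\cite{Ach03}.

\begin{fact}\label{fact:orth}
If $0<\gamma<1$ and $N\le e^{\gamma^2d/8}$, then $\R^d$ contains $N$ unit vectors whose pairwise inner products are at most $\gamma$ in absolute value.
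\end{fact}

\begin{fact}\label{fact:jl}
Let $Z\subset\R^n$ be finite, and let $d$ be at least a sufficiently large constant times $\log|Z|$. There is a linear map $\Pi:\R^n\to\R^d$ of operator norm at most $\sqrt n$ such that $\frac12\|z-z'\|\le\|\Pi z-\Pi z'\|\le\|z-z'\|$ for all $z,z'\in Z$.
\end{fact}

\section{SQ Lower Bound for Uniform Mixtures via Cyclic Designs}

In this section we prove Theorem~\ref{thm:lower}. The hard instance is given by the following proposition.

\begin{proposition}\label{prop:instance}
There is a universal constant $c_0\in(0,1]$ such that the following holds for all sufficiently large $s$, all integers $r\ge s$, and all $0<\Delta\le1$. In dimension $O(\log^2r)$ there is a $\Delta$-separated set $X$ of exactly $r$ unit vectors such that
\begin{itemize}
\item $X$ is an odd $c_0\kappa(s,\Delta)$-design, and
\item $\E|g_X|\ge6/s$.
\end{itemize}
\end{proposition}

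\subsection{Design Construction}

Throughout this section, $\beta=\max\{e^{1/8},1/(3\Delta)\}$. Note that $\beta\le2/\Delta$.

\begin{lemma}\label{lem:cyclic}
Let $m\ge60$ be an integer and let $p\in[\beta^m/64,\beta^m/8]$ be a prime. Then $\Sp^{2m-1}$ contains a $\Delta$-separated odd $k$-design of $p$ points, with $k=m\beta/10^4$.
\end{lemma}

\begin{proof}
We first record that
\begin{equation}\label{eq:plarge}
p\ge e^{59/8}\beta/64\ge\max\{24,1/\Delta\}.
\end{equation}
Choose $z\in\Z_p^m$ uniformly at random. Identify $\R^{2m}$ with $\mathbb C^m$ and define
\[
v_j=m^{-1/2}\big(e^{2\pi\ii jz_1/p},\dots,e^{2\pi\ii jz_m/p}\big),\qquad j\in\Z_p .
\]

\emph{Separation.} The inner product $\ip{v_j}{v_{j'}}$ depends only on $j-j'$. For $j\ne j'$ it equals $S=\frac1m\sum_{i\le m}\cos\theta_i$, where the $\theta_i$ are independent uniform multiples of $2\pi/p$. Since $1-\Delta^2/2\ge1/2$, Hoeffding's inequality gives $\pr[|S|>1-\Delta^2/2]\le2e^{-m/8}$.

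For a second bound, use $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$. The sum of a nonnegative unimodal function over a progression of step $2\pi/p$ is at most its maximum plus $p/(2\pi)$ times its integral. Hence, for either sign,
\[
\E\, e^{-(1\pm\cos\theta_i)/\Delta^2}\le\frac1p+\frac1{2\pi}\int_\R e^{-2\theta^2/(\pi\Delta)^2}d\theta\le\big(1+\sqrt{\pi/8}\big)\Delta\le1.63\Delta .
\]
Markov's inequality now gives $\pr[|S|>1-\Delta^2/2]\le2e^{m/2}(1.63\Delta)^m\le2(3\Delta)^m$. The better of the two bounds is $2\beta^{-m}$. So separation fails with probability at most $2p\beta^{-m}\le1/4$.

\emph{Moments.} Take a monomial of odd degree at most $k$ in the real coordinates. Its value at $v_j$ is a fixed linear combination of the numbers $e^{2\pi\ii j\ip az/p}$, where $a\in\Z^m$ has $\|a\|_1\le k$ and $\|a\|_1$ odd. The sum over $j$ therefore vanishes unless $\ip az\equiv0\pmod p$ for some nonzero $a$ with $\|a\|_1\le k$. Taking $\lambda=100/\beta$,
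\[
\#\{a\in\Z^m:\|a\|_1\le k\}\le e^{\lambda k}\Big(\sum_{l\in\Z}e^{-\lambda|l|}\Big)^m\le e^{m/100}\Big(1+\frac\beta{50}\Big)^m\le(0.92\beta)^m\le\frac p2 .
\]
In particular $k<p$, so each nonzero $a$ in this set is nonzero modulo $p$, and $\ip az\equiv0$ has probability $1/p$. The design property thus fails with probability at most $1/2$. Some $z$ satisfies both requirements.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:instance}}

Write $\kappa=\kappa(s,\Delta)$. We will choose two $\Delta$-separated odd $\Omega(\kappa)$-designs $Y,Y'$ in a common dimension $O(\log r)$, of sizes $p,p'$, and integers $M,M'\ge0$ such that
\begin{equation}\label{eq:split}
r=Mp+M'p',\qquad Mp\ge r/2 .
\end{equation}
We first explain how to assemble $X$ from them.

By Fact~\ref{fact:orth}, there are unit vectors $u_1,\dots,u_{M+M'}$ in dimension $O(\log r)$ with $|\ip{u_i}{u_j}|\le1/10$ for $i\neq j$. Put $\eta=0.6\Delta^2$ and, using one more coordinate,
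\[
b_0=(1,0),\qquad b_i=(\sqrt{1-\eta},\sqrt\eta\,u_i)\quad(1\le i\le M),\qquad b_i=(0,u_i)\quad(i>M).
\]
Let $X$ be the union of the blocks $b_i\otimes Y$ for $1\le i\le M$ and $b_i\otimes Y'$ for $M<i\le M+M'$. For distinct $i,j\ge1$ we have $|\ip{b_i}{b_j}|\le1-0.9\eta\le1-\Delta^2/2$. So vectors in different blocks are $\Delta$-separated, and $X$ is a $\Delta$-separated odd $\Omega(\kappa)$-design of $r$ points. The last $M'$ blocks are orthogonal to $b_0\otimes Y$, so~\eqref{eq:arcsin} gives
\begin{equation}\label{eq:test}
\E[g_X\,g_{b_0\otimes Y}]=\frac{Mp}r\,\E[g_{b_1\otimes Y}\,g_{b_0\otimes Y}].
\end{equation}
It remains to choose $Y,Y'$ and to bound $\E|g_X|$. Let $m=\lfloor\log s/(10\log\beta)\rfloor$, which is $O(\log r)$.

\paragraph{Case 1: $m\ge60$}
By Bertrand's postulate, $[\beta^m/64,\beta^m/8]$ contains two distinct primes $p,p'$. Both are at most $s^{1/10}/8$. Let $Y,Y'$ be the corresponding designs from Lemma~\ref{lem:cyclic}. Their strength is
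\[
\frac{m\beta}{10^4}\ge\frac{\log s}{20\log(2/\Delta)}\cdot\frac1{3\cdot10^4\Delta}=\Omega(\kappa).
\]
Choose $0\le M'<p$ with $M'p'\equiv r\pmod p$. Then~\eqref{eq:split} holds, since $pp'\le r/2$.

Let $t$ be the least odd integer with $t\ge2\log(2p)/\Delta^2$. By~\eqref{eq:plarge} we have $t\le p^3$ and
\[
\ip{b_0}{b_1}^t=(1-\eta)^{t/2}\ge e^{-\eta t}\ge(2ep)^{-1.2}\ge p^{-2}.
\]
By separation,
\[
\|M_t(Y)\|^2=\frac1{p^2}\sum_{v,v'\in Y}\ip v{v'}^t\ge\frac1p-e^{-t\Delta^2/2}\ge\frac1{2p}.
\]
For the pair $b_0,b_1$ all terms of~\eqref{eq:corr} are nonnegative, so we may keep only the term of degree $t$. As $|g_{b_0\otimes Y}|\le1$, equation~\eqref{eq:test} yields
\[
\E|g_X|\ge\frac12\cdot\frac2{\pi p^6}\cdot\frac1{p^2}\cdot\frac1{2p}\ge p^{-10}\ge\frac6s .
\]

\paragraph{Case 2: $m<60$}
Now $\log s<600\log(2/\Delta)$, so $\kappa\le600\min\{s,1/\Delta\}$. Here the polygons mentioned in~\cite{DKS23} suffice. For odd $q$, the vertices of the regular $q$-gon form an odd $(q-1)$-design with separation $2\sin(\pi/(2q))\ge2/q$.

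Let $p$ be the largest odd integer with $p\le\min\{s,1/\Delta\}/24$. Since $\kappa\ge\log s$ is large, $p\ge3$ and $p-1=\Omega(\kappa)$. Of the two integers in $[p,3p)$ congruent to $r$ modulo $p$, let $p'$ be the odd one. Let $Y$ and $Y'$ be the $p$-gon and the $p'$-gon. Both are $\Delta$-separated, and~\eqref{eq:split} holds with $M'=1$.

Almost every half-plane through the origin contains $(p\pm1)/2$ points of $Y$. Hence $pg_{b_0\otimes Y}$ and $pg_{b_1\otimes Y}$ take values $\pm1$ almost surely. For $v\in Y$, the angle between $b_0\otimes v$ and $b_1\otimes v$ is $\arcsin\sqrt\eta\le\pi\Delta/2$, so the two halfspaces disagree with probability at most $\Delta/2$. The two $\pm1$-valued functions therefore differ with probability at most $p\Delta/2\le1/4$, and their correlation is at least $1/2$. By~\eqref{eq:test},
\[
\E|g_X|\ge p\,\E[g_X\,g_{b_0\otimes Y}]\ge p\cdot\frac12\cdot\frac1{2p^2}\ge\frac6s .
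\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the standard pairwise correlation argument~\cite{Szo09,FGRVX17}, and include it to make the dependence on $n$ explicit. Taking $s_0$ large makes $\kappa$ and $n$ larger than any given constant.

Let $X\subset\R^{d}$ be the set from Proposition~\ref{prop:instance}. Put $k=c_0\kappa$ and $\tau=n^{-k/10}$, so that $\tau<e^{-\kappa}\le1/s$. Since $d=O(\log^2r)\le n^{1/4}/2$, we may regard $\R^{n'}\otimes\R^d$ as a subspace of $\R^n$, where $n'=\lceil n^{3/4}\rceil$. Fact~\ref{fact:orth} gives a set $\cB\subset\Sp^{n'-1}$ of size $\lfloor\exp(n^{1/4}/8)\rfloor$ whose pairwise inner products are at most $n^{-1/4}$ in absolute value. For $b\in\cB$, write $g_b=g_{b\otimes X}$ and $D_b=D_{b\otimes X}$. Each $D_b$ is a valid input, and $\dtv(D_b,D_0)\ge3/s$. By~\eqref{eq:corr},
\[
|\E[g_bg_{b'}]|\le n^{-k/4}\le\tau^2/2\qquad(b\ne b').
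\]

Say that a query $f$ \emph{detects} $b$ if $|\E_{D_b}f-\E_{D_0}f|>\tau$. Write $f(x,y)=f_0(x)+yf_1(x)$, where $|f_1|\le1$. The difference of the two expectations is $\E[f_1g_b]$. If $f$ detects $N$ vectors, then summing over them with suitable signs and applying Cauchy--Schwarz gives
\[
N^2\tau^2\le\E\Big[\Big(\sum\pm g_b\Big)^2\Big]\le N+N^2\tau^2/2 .
\]
So $N\le2/\tau^2$.

Suppose that an algorithm makes at most $2^{n^{1/5}}$ queries, each of tolerance at least $\tau$. On input $D_b$, let the oracle answer $\E_{D_0}f$ if $f$ does not detect $b$, and $\E_{D_b}f$ otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $\E_{D_0}f$. Let $\widehat D$ be its output, and let $A$ be an event with $\widehat D(A)-D_0(A)=\dtv(\widehat D,D_0)$. Since $k\le n^{1/8}$, the queries of this run and the indicator of $A$ together detect at most
\[
2\big(2^{n^{1/5}}+1\big)n^{k/5}\le|\cB|/10
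\]
vectors. For every other $b$, the algorithm outputs $\widehat D$ on input $D_b$. If we had $\dtv(\widehat D,D_b)\le\eps\le1/s$, then
\[
D_b(A)-D_0(A)\ge\dtv(\widehat D,D_0)-1/s\ge1/s>\tau,
\]
and the indicator of $A$ would detect $b$. So the algorithm fails for at least $9/10$ of the vectors $b$. Averaging over the random bits, it fails with probability at least $9/10$ on some $D_b$.\qed

\section{Matching Upper Bound via Exponential Sums}\label{sec:upper}

In this section we prove Theorems~\ref{thm:upper} and~\ref{thm:tensor}. Both follow from the next inequality.

\begin{theorem}[Ingham-Type Inequality for Few Frequencies]\label{thm:ingham}
There is a universal constant $C_1\ge1$ such that the following holds. Let $0<\delta\le1$, let $X\subset B^d$ have pairwise distances at least $\delta$, and suppose that $d\ge\max\{\log|X|,\log(2/\delta)\}$. Put $R=C_1d/(\delta\log(2/\delta))$. Then for every $c\in\R^X$, the sum $\widehat c(\xi)=\sum_{x\in X}c_xe^{\ii\ip\xi x}$ satisfies
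\[
\max_{\|\xi\|\le R}|\widehat c(\xi)|\ge e^{-R}\|c\|_1 .
\]
\end{theorem}

\paragraph{Notation}
We may discard the points with $c_x=0$ and assume that $\|c\|_1=1$. Put
\[
\mu_x=|c_x|,\qquad N=|X|\le e^d,\qquad L=2/\delta\ge2,\qquad m=d/\log L\ge1 .
\]
For $\xi\in\R^d$, let $e_\xi=(\sqrt{\mu_x}\,e^{\ii\ip\xi x})_{x\in X}$, a unit vector in $\mathbb C^N$. For a finite measure $\sigma$ on $\R^d$, define a Gram matrix and an \emph{effective dimension} by
\[
G(\sigma)=\int e_\xi e_\xi^*\,d\sigma(\xi),\qquad\cH(\sigma)=\tr\big[G(\sigma)(I+G(\sigma))^{-1}\big].
\]
We have $0\le\cH(\sigma)<N$, and $\cH$ is increasing in $\sigma$. Translating $\sigma$ conjugates $G(\sigma)$ by a diagonal unitary matrix, so it leaves $\cH(\sigma)$ unchanged. If $\sigma$ is a probability measure, then $\tr G(\sigma)=1$ and hence $\cH(\sigma)\ge1/2$.

Given a reference radius $k>0$, to be fixed later, write
\[
H(t,u)=\cH\big(2^u(t/k)^d\,\cU(tB^d)\big).
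\]
The measure here has density $2^u/\vol(kB^d)$ on $tB^d$. So $H$ is increasing in both arguments, and $H(k,0)\ge1/2$.

\subsection{Growth of the Effective Dimension}

\begin{proposition}\label{prop:doubling}
There are a universal constant $\Lambda\ge4$, an integer $J$ with $m\le J=O(m)$, and a number $0\le w=O(d\sqrt L\log L)$, such that for every choice of $k>0$ and all $u\ge0$,
\[
H(2k,u)\le6\Lambda^JH(k,u+w).
\]
\end{proposition}

The main work is to prove a version for cubes. It holds for any $N$ weighted points in any dimension $d'$, with $\cH$ defined as above, and it does not use separation.

\begin{lemma}\label{lem:cube}
Let $\Lambda\ge4$ and $J\ge1$ be integers, and let $W>0$ satisfy
\begin{equation}\label{eq:cond}
8N\Lambda^{d'}\left(\frac{200\Lambda d'}{WJ}\right)^{J/2}\le1 .
\end{equation}
Put $Q=[0,\Lambda]^{d'}$ and $Q'=[0,3]^{d'}$. Then for every $\theta>0$,
\[
\cH\big(\theta\,\cU(Q)\big)\le1+4\Lambda^JH',\qquad\text{where }H'=\cH\big(Ne^{W\Lambda d'}\theta\,\cU(Q')\big).
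\]
\end{lemma}

\begin{proof}
Let $\theta_0=N\theta\Lambda^{-d'}$, and for $\omega\in[0,W]^{d'}$ define
\[
G_\omega=\theta_0\int_Qe^{\ip\omega\alpha}e_\alpha e_\alpha^*\,d\alpha .
\]
Let $h$ be the number of eigenvalues of $G_0=N\,G(\theta\,\cU(Q))$ that are at least $1$. Each remaining eigenvalue contributes less than $1/N$ to $\cH(\theta\,\cU(Q))$, so this quantity is at most $h+1$. It suffices to show that $h\le4\Lambda^JH'$, and we may assume that $h\ge1$.

Let $V$ be an $N\times h$ matrix whose columns are orthonormal eigenvectors for these $h$ eigenvalues. Put $\widetilde G_\omega=V^*G_\omega V$. Since $\ip\omega\alpha\ge0$ on $Q$, we have $\widetilde G_\omega\succeq\widetilde G_0\succeq I$. Define
\[
f_\alpha=\big(\theta_0e^{\ip\omega\alpha}\big)^{1/2}\,\widetilde G_\omega^{-1/2}V^*e_\alpha,\qquad\ell(\alpha)=\|f_\alpha\|^2,\qquad P(\alpha,\beta)=|f_\alpha^*f_\beta|^2 .
\]
Then $\int_Qf_\alpha f_\alpha^*\,d\alpha=I_h$, and so
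\begin{equation}\label{eq:P}
\int_Q\ell=h,\qquad\int_QP(\alpha,\beta)\,d\alpha=\ell(\beta),\qquad P(\alpha,\beta)\le\ell(\alpha)\ell(\beta).
\end{equation}

\emph{Step 1: a tilt that concentrates $P$ near the diagonal.}
Let $F(\omega)=\log\det\widetilde G_\omega$. Differentiating and using~\eqref{eq:P},
\[
\partial_iF=\int_Q\alpha_i\,\ell(\alpha)\,d\alpha\in[0,\Lambda h],\qquad
\partial_i^2F=\int\alpha_i^2\,\ell-\iint\alpha_i\beta_i\,P=\frac12\iint(\alpha_i-\beta_i)^2P .
\]
By the first formula, the average of $\partial_i^2F$ over $\omega\in[0,W]^{d'}$ is at most $\Lambda h/W$. Summing over $i$, we can fix an $\omega$ with $\iint\|\alpha-\beta\|^2P\le2\Lambda d'h/W$. For $\rho^2=8\Lambda d'/W$, Markov's inequality gives
\begin{equation}\label{eq:far}
\iint_{\|\alpha-\beta\|>\rho}P\le h/4 .
\end{equation}

\emph{Step 2: comparison with the small cube.}
Put $\theta_1=\theta_0e^{W(\Lambda-3)d'}$ and
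\[
G'=\int_{Q'}e^{\ip\omega\zeta}e_\zeta e_\zeta^*\,d\zeta,\qquad\ell'(\zeta)=e^{\ip\omega\zeta}\,e_\zeta^*(\theta_1^{-1}I+G')^{-1}e_\zeta .
\]
Since $\theta_1G'\preceq G(Ne^{W\Lambda d'}\theta\,\cU(Q'))$, we have $\int_{Q'}\ell'=\tr[\theta_1G'(I+\theta_1G')^{-1}]\le H'\le N$. We claim that
\begin{equation}\label{eq:shift}
\ell(\zeta+\gamma)\le2\ell'(\zeta)\qquad\text{for all }\zeta\in Q',\ \gamma\in[0,\Lambda-3]^{d'} .
\end{equation}
Indeed,
\[
V\widetilde G_\omega^{-1}V^*\preceq2V(I+\widetilde G_\omega)^{-1}V^*\preceq2(I+G_\omega)^{-1}.
\]
The first inequality uses $\widetilde G_\omega\succeq I$. The second follows by restricting $z$ to the range of $V$ in the formula $e^*M^{-1}e=\max_z(2\,\mathrm{Re}\,z^*e-z^*Mz)$, with $M=I+G_\omega$. Next, let $U$ be the diagonal unitary matrix with $e_{\zeta+\gamma}=Ue_\zeta$ for all $\zeta$. Since $Q'+\gamma\subseteq Q$, we have $G_\omega\succeq\theta_0e^{\ip\omega\gamma}UG'U^*$. Hence
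\[
\ell(\zeta+\gamma)\le2e^{\ip\omega\zeta}\,e_\zeta^*\big(\theta_0^{-1}e^{-\ip\omega\gamma}I+G'\big)^{-1}e_\zeta\le2\ell'(\zeta),
\]
as claimed.

\emph{Step 3: thin and thick cells.}
Divide $Q$ into the cells $z+[0,1]^{d'}$, for $z\in\{0,\dots,\Lambda-1\}^{d'}$. Call coordinate $i$ of a cell \emph{inner} if $1\le z_i\le\Lambda-2$. Call the cell \emph{thick} if it has at least $J$ inner coordinates, and \emph{thin} otherwise. Inequality~\eqref{eq:shift} applies throughout the cell for every shift $\gamma$ with
\[
\gamma_i\in[z_i-2,z_i]\cap[0,\Lambda-3]\qquad\text{for all }i .
\]
This interval is a single point if $i$ is not inner. If $i$ is inner, it contains $z_i-1$ and has length at least $1$.

For a thin cell, take $\gamma_i=z_i-1$ in the inner coordinates. Subtracting $\gamma$ moves the cell onto a unit cell of $Q'$. That cell determines which coordinates were inner, and the values $z_i$ of the others. So at most $\Lambda^J$ thin cells have the same image, and
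\begin{equation}\label{eq:thin}
\int_{\text{thin cells}}\ell\le2\Lambda^JH' .
\end{equation}

Now let $S$ be the intersection of a thick cell with a ball of radius $\rho$. Choose an allowed shift $\gamma$ at random, with $J$ of its inner coordinates independent and uniform on intervals of length $1$, and the rest fixed. For every $\zeta$,
\[
\pr_\gamma[\zeta+\gamma\in S]\le\vol(\rho B^J)\le(2\pi e\rho^2/J)^{J/2}\le\big(200\Lambda d'/(WJ)\big)^{J/2}.
\]
Averaging~\eqref{eq:shift} over $\gamma$ and using~\eqref{eq:cond}, we get
\[
\int_S\ell\le2\int_{Q'}\ell'(\zeta)\,\pr_\gamma[\zeta+\gamma\in S]\,d\zeta\le\frac1{4\Lambda^{d'}} .
\]
There are at most $\Lambda^{d'}$ thick cells. By the inequality in~\eqref{eq:P},
\begin{equation}\label{eq:thick}
\iint_{\|\alpha-\beta\|\le\rho,\ \beta\text{ in a thick cell}}P\le\frac14\int_Q\ell(\alpha)\,d\alpha=\frac h4 .
\end{equation}

The total mass of $P$ is $h$, and its mass on pairs with $\beta$ in a thin cell is the left side of~\eqref{eq:thin}. Adding~\eqref{eq:far}, \eqref{eq:thin} and~\eqref{eq:thick} gives $h\le h/2+2\Lambda^JH'$.
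\end{proof}

Proposition~\ref{prop:doubling} follows from Lemma~\ref{lem:cube} with $d'=2d$ and $W$ of order $\sqrt L\log L$. The link is Kashin's theorem: up to a constant factor, $B^d$ is a linear image of a $2d$-dimensional cube. The details are in Appendix~\ref{app:doubling}.

\subsection{Isolating a Single Point}

\begin{lemma}\label{lem:local}
Let $T=\lceil L\rceil$ and $0<t\le2k-2T$. If $H(t+2T,u+1)\le\frac98H(t,u)$, then
\[
\max_{\|\xi\|\le4k}|\widehat c(\xi)|\ge2^{-u-d-1}.
\]
\end{lemma}

\begin{proof}
Write $H_0=H(t,u)$ and $\lambda=2^{-u}\vol(kB^d)$. Let $\nu_0$ be $\lambda(2\pi)^{-d}$ times Lebesgue measure on $\R^d$, and let $\nu=\mu+\nu_0$, where $\mu$ has mass $\mu_x$ at each $x\in X$. Inner products of functions on $\R^d$ are taken in $L^2(\nu)$.

For $s>0$, let $V_s$ be the space of functions $f(z)=\int_{sB^d}\phi(\xi)e^{\ii\ip\xi z}d\xi$ with $\phi\in L^2(sB^d)$. Put $S\phi=\int_{sB^d}\phi(\xi)e_\xi\,d\xi=(\sqrt{\mu_x}f(x))_{x\in X}$. By Plancherel's theorem,
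\[
\|f\|_\nu^2=\|S\phi\|^2+\lambda\|\phi\|_2^2 .
\]
For $x\in X$, let $K_{s,x}\in V_s$ be the reproducing kernel, so that $\ip f{K_{s,x}}=f(x)$ for all $f\in V_s$. It corresponds to $\phi=\mu_x^{-1/2}(S^*S+\lambda)^{-1}S^*\mathbf 1_x$, where $\mathbf 1_x$ is a standard basis vector. Let $g$ range over the eigenvalues of $SS^*/\lambda$, which is the Gram matrix that defines $H(s,u)$. Then
\begin{align}
\sum_x\mu_x\|K_{s,x}\|_\nu^2&=\sum_g\frac g{1+g}=H(s,u),\label{eq:trace}\\
\sum_x\mu_x\|K_{s,x}\|_{\nu_0}^2&=\sum_g\frac g{(1+g)^2}\le2\sum_g\Big(\frac{2g}{1+2g}-\frac g{1+g}\Big)=2\big(H(s,u+1)-H(s,u)\big).\label{eq:leak}
\end{align}
For $t\le s\le t+2T$, the hypothesis bounds~\eqref{eq:leak} by $H_0/4$.

Define $f_x=\sum_{j=1}^TK_{t+2j,x}$, a nonzero element of $V_{2k}$. For $s\le s'$, the kernel $K_{s,x}$ is the orthogonal projection of $K_{s',x}$ onto $V_s$, so $\ip{K_{s,x}}{K_{s',x}}=\|K_{s,x}\|_\nu^2$. Together with~\eqref{eq:trace}, \eqref{eq:leak} and Cauchy--Schwarz, this gives
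\begin{equation}\label{eq:mass}
\sum_x\mu_x\|f_x\|_\nu^2\ge T^2H_0,\qquad\sum_x\mu_x\|f_x\|_{\nu_0}^2\le T^2H_0/4 .
\end{equation}

We next show that $f_x$ is small, on average, at the other points of $X$. Fix $x$, and consider the real multipliers
\[
\psi_i(z)=(z_i-x_i)\frac{\sin\|z-x\|}{\|z-x\|}\quad(1\le i\le d),\qquad\sum_i\psi_i(z)^2=\sin^2\|z-x\|\le1 .
\]
The function $(\sin\zeta)/\zeta$ is even, entire and bounded by $e^{|\mathrm{Im}\,\zeta|}$. Also $|\mathrm{Im}\,(\sum_iz_i^2)^{1/2}|\le\|\mathrm{Im}\,z\|$ on $\mathbb C^d$. So $\psi_i$ extends to an entire function bounded by $(1+\|z\|)e^{\|\mathrm{Im}\,z\|}$. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in $B^d$. As $\psi_i$ is bounded on $\R^d$, we conclude that $\psi_iV_s\subseteq V_{s+1}$.

For $f\in V_{s-1}$ we have $\ip f{\psi_iK_{s,x}}=\ip{\psi_if}{K_{s,x}}=\psi_i(x)f(x)=0$. Hence the functions $\psi_iK_{t+2j,x}$, for $0\le j\le T$, are pairwise orthogonal. For $s=t+2j$ with $j\ge1$, it follows that
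\[
\sum_i\|\psi_iK_{s,x}\|_\nu^2\le\sum_i\|\psi_i(K_{s,x}-K_{s-2,x})\|_\nu^2\le\|K_{s,x}-K_{s-2,x}\|_\nu^2=\|K_{s,x}\|_\nu^2-\|K_{s-2,x}\|_\nu^2 .
\]
Sum over $j$, using orthogonality once more, and then average over $x$. By~\eqref{eq:trace},
\[
\sum_x\mu_x\int\sin^2\|z-x\|\,|f_x(z)|^2\,d\nu(z)\le H(t+2T,u)-H(t,u)\le H_0/8 .
\]
Distinct $x,y\in X$ satisfy $\delta\le\|y-x\|\le2$, so $\sin^2\|y-x\|\ge\delta^2/4\ge T^{-2}$. Therefore
\begin{equation}\label{eq:off}
\sum_x\mu_x\sum_{y\ne x}\mu_y|f_x(y)|^2\le T^2H_0/8 .
\end{equation}

By~\eqref{eq:mass} and~\eqref{eq:off}, there is an $x\in X$ for which $f=f_x$ satisfies
\[
\|f\|_{\nu_0}^2+2\sum_{y\ne x}\mu_y|f(y)|^2\le\tfrac12\|f\|_\nu^2 .
\]
Let $\phi\in L^2(2kB^d)$ correspond to $f$. Then
\[
\Big|\sum_yc_y|f(y)|^2\Big|\ge\mu_x|f(x)|^2-\sum_{y\ne x}\mu_y|f(y)|^2\ge\tfrac12\|f\|_\nu^2\ge\tfrac\lambda2\|\phi\|_2^2 .
\]
On the other hand,
\[
\Big|\sum_yc_y|f(y)|^2\Big|=\Big|\iint\phi(\xi)\overline{\phi(\xi')}\,\widehat c(\xi-\xi')\,d\xi\,d\xi'\Big|\le\vol(2kB^d)\,\|\phi\|_2^2\max_{\|\xi\|\le4k}|\widehat c(\xi)| .
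\]
Comparing the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ingham}}

Take $\Lambda,J,w$ from Proposition~\ref{prop:doubling}, and let $T=\lceil L\rceil$. Let $q=O(m)$ be the least integer with $(9/8)^q\ge6(e\Lambda)^J$. Set
\[
k=2Tq=O(mL),\qquad p=\lceil\log(2N)/J\rceil=O(\log L),\qquad u_*=p(q+w).
\]
Since $d=m\log L$, we have $u_*=O(m\sqrt L\log^3L)=O(mL)$.

Suppose that the hypothesis of Lemma~\ref{lem:local} fails for all $t\in[k,2k-2T]$ and all $u\in[0,u_*]$. For $0\le u\le u_*-q$, use this failure $q$ times and then apply Proposition~\ref{prop:doubling}:
\[
6(e\Lambda)^JH(k,u)\le H(2k,u+q)\le6\Lambda^JH(k,u+q+w).
\]
Thus increasing $u$ by $q+w$ multiplies $H(k,u)$ by at least $e^J$. After $p$ such steps we have $H(k,u_*)\ge e^{pJ}/2\ge N$, which is impossible.

So Lemma~\ref{lem:local} applies for some $u\le u_*$, and $\max_{\|\xi\|\le4k}|\widehat c(\xi)|\ge2^{-u_*-d-1}$. Both $4k$ and $u_*+d+1$ are $O(mL)$, and $mL=2d/(\delta\log(2/\delta))$. The theorem follows for $C_1$ large enough.\qed

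\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:tensor}}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Assume that $\|c\|_1=1$, and write $A_l=\sum_jc_jv_j^{\otimes l}$. Apply Fact~\ref{fact:jl} to $\{0,\pm v_1,\dots,\pm v_r\}$, with $\log(4r)\le d=O(\log r)$. The $2r$ points $\pm\Pi v_j$ lie in $B^d$, at pairwise distances at least $\delta=\Delta/2$. Since $\Delta\ge1/r$, Theorem~\ref{thm:ingham} applies to them, with $1\le R=O(\kappa(r,\Delta))$.

Give the point $\pm\Pi v_j$ the coefficient $\pm c_j$. Let $\xi$ attain the maximum in Theorem~\ref{thm:ingham}, and put $z=\Pi^\top\xi$. Then
\[
\Big|\sum_jc_j\sin\ip z{v_j}\Big|\ge e^{-R},\qquad|\ip z{v_j}|\le R,\qquad\|z\|\le R\sqrt n .
\]
Let $t\ge8R$ be odd. On $[-R,R]$, the Taylor polynomial of degree $t$ approximates the sine within $R^{t+1}/(t+1)!\le(e/8)^{8R}\le e^{-R}/2$. Because the $v_j$ are unit vectors, $A_{l-2}$ is obtained from $A_l$ by contracting two indices, and so $\|A_{l-2}\|\le\sqrt n\|A_l\|$. Hence
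\[
\frac{e^{-R}}2\le\sum_{l\le t\text{ odd}}\frac{|\ip{A_l}{z^{\otimes l}}|}{l!}\le\sum_{l\le t\text{ odd}}n^{(t-l)/4}\|A_t\|\frac{(R\sqrt n)^l}{l!}\le n^{t/2}e^R\|A_t\| .
\]
Finally, $r\ge2$ forces $n\ge2$, so $n^{t/2}\ge16^R\ge2e^{2R}$. This gives $\|A_t\|\ge n^{-t}$.
\end{proof}

For Theorem~\ref{thm:upper}, let $t$ be the least odd integer allowed by Theorem~\ref{thm:tensor}. Statistical queries give the tensor $\sum_jv_j^{\otimes t}\otimes v_j^{\otimes t}\otimes w_jv_j$ to any desired accuracy. Theorem~\ref{thm:tensor} is the conditioning bound needed to decompose it. The rest of the argument is standard, and appears in Appendix~\ref{app:alg}.

\section{Conclusion}

For separation $\Delta\ge1/r$, the exponent of $n$ in the SQ complexity of learning uniform mixtures of $r$ linear classifiers is $\Theta(\log r/(\Delta\log(2/\Delta)))$. The same quantity is the order from which tensor powers of $r$ separated unit vectors must be linearly independent. Tensor decomposition is therefore optimal among SQ algorithms for this problem, up to a constant factor in the exponent.

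We have not determined that constant. We also leave open the exact dependence on the accuracy when $1/\eps$ is subpolynomial in $r$. Theorem~\ref{thm:lower} still applies in that range, but we do not have a matching algorithm.

\appendix

\section{Omitted Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:doubling}}\label{app:doubling}

We use Kashin's theorem on Euclidean subspaces of $\ell_1^{2d}$, in its dual form.

\begin{fact}[\cite{Kas77}]\label{fact:kashin}
There is a universal integer $C_0\ge1$ such that, for every $d$, some linear map $A:\R^{2d}\to\R^d$ satisfies $B^d\subseteq A[-1,1]^{2d}\subseteq C_0B^d$.
\end{fact}

Let $\sigma_a$ be the image of $\cU([-a,a]^{2d})$ under $A$, and let $\varphi$ be the density of $\sigma_1$. The function $\varphi$ is even. By the Brunn--Minkowski inequality for the $d$-dimensional fibers of $A$, the function $\varphi^{1/d}$ is concave on its support. So $\varphi\le\varphi(0)$ everywhere, and $\varphi\ge2^{-d}\varphi(0)$ on $\frac12B^d$. Since $\varphi$ integrates to one, we get $C_0^{-d}\le\varphi(0)\vol(B^d)\le4^d$. After rescaling, for every $a>0$,
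\begin{equation}\label{eq:sandwich}
(4C_0)^{-d}\,\cU\big(\tfrac a2B^d\big)\le\sigma_a\le(4C_0)^d\,\cU(aC_0B^d).
\end{equation}

Set
\[
d'=2d,\qquad\Lambda=12C_0,\qquad J=\lceil(16+8\log\Lambda)m\rceil,\qquad W=200\Lambda d'\sqrt L/J=O(\sqrt L\log L).
\]
The left side of~\eqref{eq:cond} is $8N\Lambda^{2d}L^{-J/4}\le8e^{-3d}\le1$. Apply Lemma~\ref{lem:cube} to the points $(8k/\Lambda)A^\top x\in\R^{2d}$, for $x\in X$, with the same weights $\mu_x$. A frequency $\alpha\in\R^{2d}$ for these points acts as the frequency $(8k/\Lambda)A\alpha$ for the original points. Up to translation, $\cU(Q)$ and $\cU(Q')$ therefore correspond to $\sigma_{4k}$ and $\sigma_{k/C_0}$.

Put $\theta=2^{u+d}(4C_0)^d$. Using the left inequality in~\eqref{eq:sandwich}, then Lemma~\ref{lem:cube}, and then the right inequality in~\eqref{eq:sandwich}, we obtain
\[
H(2k,u)\le\cH(\theta\sigma_{4k})\le1+4\Lambda^J\cH\big(Ne^{2W\Lambda d}\theta\,\sigma_{k/C_0}\big)\le1+4\Lambda^JH(k,u+w),
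\]
where $2^w=2^d(4C_0)^{2d}Ne^{2W\Lambda d}$. Thus $w=O(d\sqrt L\log L)$. For $u\ge0$ we have $1\le2H(k,u+w)$, and the proposition follows.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:alg}

We use the stability of Jennrich's tensor decomposition algorithm, in the following special case.

\begin{fact}[{\cite[Theorem 2.3]{BCMV14}}]\label{fact:jennrich}
Let $\mathcal T=\sum_{j=1}^ru_j\otimes u_j\otimes w_jv_j$. Suppose that the $u_j\in\R^N$ are unit vectors with $\|\sum_jc_ju_j\|\ge\sigma\|c\|$ for all $c\in\R^r$, that the $v_j\in\R^n$ are $\Delta$-separated unit vectors, and that $w_{\min}\le w_j\le1$. For $\eta\in(0,1)$ there is a $P=\poly(N,n,1/\sigma,1/\Delta,1/w_{\min},1/\eta)$ with the following property. Given $\mathcal T$ up to entrywise error $1/P$, a randomized algorithm runs in time $P$ and, with probability at least $9/10$, returns all $r$ summands up to error $\eta$, in some order.
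\end{fact}

Let $\kappa=\kappa(r,\Delta)$, let $t$ be the least odd integer with $t\ge C\kappa$, and put $u_j=v_j^{\otimes t}$. By Theorem~\ref{thm:tensor}, Fact~\ref{fact:jennrich} applies with $N=n^t$ and $\sigma=n^{-t}$. Note also that $1/\Delta\le r\le e^\kappa=n^{O(\kappa)}$.

\emph{Estimating the tensor.} Let $l=2t+1$. The entries of $\mathcal T$ are the numbers $\sum_jw_jv_j^\alpha$, for multi-indices $\alpha$ with $|\alpha|=l$. Write $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. For a unit vector $v$, the Hermite generating function gives $h_l(\ip vx)=\sum_{|\alpha|=l}\binom l\alpha^{1/2}v^\alpha h_\alpha(x)$. Therefore
\[
\E[y\,h_\alpha(x)]=a_l\binom l\alpha^{1/2}\sum_jw_jv_j^\alpha .
\]
The factor in front of the sum is known, and is at least $1/(2l)$ in absolute value. Since $\E[h_\alpha^2]=1$, clipping $h_\alpha$ to $[-b,b]$ changes the expectation by at most $1/b$. Query $y/b$ times the clipped function, with tolerance $b^{-2}$. This gives the entry up to error $4l/b$. With $b=4lP$, at most $n^l$ queries provide the input to Fact~\ref{fact:jennrich}.

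\emph{Recovering the parameters.} Contracting the first two indices of $u_j\otimes u_j\otimes w_jv_j$ gives $w_jv_j$, and multiplies the error by at most $\sqrt N$. Take $\eta$ to be a small constant times $\eps w_{\min}/(r\sqrt N)$. The norms of the resulting vectors, rescaled to sum to one, and their directions give estimates with
\[
\sum_j|\widehat w_j-w_j|+\max_j\|\widehat v_j-v_j\|\le\eps .
\]
Two halfspaces with unit normals $v,\widehat v$ disagree with probability at most $\|v-\widehat v\|$. So the same quantity bounds the total variation distance between the estimated mixture and the true one.

The number of queries, the inverse tolerance and the running time are all $n^{O(\kappa)}\poly(1/\eps,1/w_{\min})$. By Hoeffding's inequality, empirical averages over a sample whose size has the same form answer all the queries with high probability.\qed

\end{document}
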